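# Choosing the site in reverse selective obnoxious center location problems on general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** A budget is to be spent on lengthening the edges of an undirected graph so that an undesirable facility ends up far from a selected set of customers. For a fixed site this is a minimum cost flow problem, so comparing $n$ candidate vertices in a graph with $m$ edges takes about $mn$ time. We give faster randomized approximation algorithms for polynomially bounded integer data. For every fixed $k$, time $m^{1+o(1)}n^{1/k}$ suffices to approximate the best site within $2k-1$ for integer modifications and within $2k-1+\varepsilon$ for continuous ones. In the same time, the problems of all sites are solved simultaneously within a factor $O(k^22^k)$. If every non-customer vertex is a candidate, the continuous factor improves to $k+\varepsilon$, in time $m^{1+1/k+o(1)}$. If the costs are also uniform, the integer model has a $(2+\varepsilon)$-approximation in time $m^{5/3+o(1)}$, whereas any factor below 2 requires time $m^{2-o(1)}$ under the Strong Exponential Time Hypothesis.

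**Keywords** Obnoxious center location · Reverse optimization · Minimum cost flow · Approximation algorithms · Conditional lower bounds

**Mathematics Subject Classification** 90B80 · 90C27 · 90C35 · 68W25

## 1 Introduction

An undesirable facility can be kept away from a population in two ways. One can choose a remote site, or one can modify the network so that the routes from a given site become longer. The first leads to the obnoxious center problem and the second to its reverse version. A planner who has both options faces two tasks:

- (a) *Best site problem.* Choose the site and the modification together, so that the nearest customer is as far away as possible.
- (b) *All sites problem.* Determine for every candidate site how far away the budget can move its nearest customer.

Models in which the location is chosen after the network has been changed are also called up- or downgrading problems; see Gassner (2009).

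Work on the reverse problem has assumed a fixed site. Alizadeh and Etemad (2016) treated the case in which all vertices are customers. Etemad and Alizadeh (2018) introduced selective customer sets and solved the continuous and integer models on trees, in quadratic time for arbitrary costs and linear time for uniform costs; see also Zhang et al. (2021). On a general graph, the continuous model is the interdiction problem of Fulkerson and Harding (1977), and modern flow algorithms solve it in almost linear time. Doing so for every site takes quadratic time.

Two extreme cases are much easier. With no budget, one shortest path computation handles all sites. With zero lengths and non-binding bounds, the continuous value of a site is the budget divided by the capacity of a minimum cut between the site and the customers, and isolating cuts apply (Li and Panigrahi 2020, 2021; Abboud et al. 2021). The general case involves minimum cost flows from one source to all sinks. Suurballe and Tarjan (1984) compute these in near-linear time for two units of flow, while the algorithm of Bilò et al. (2022) for more units is quadratic in the number of vertices. Routing structures that control length and congestion together (Ghaffari et al. 2021; Haeupler et al. 2024) lose a factor in congestion that grows with the graph. We know of no earlier constant-factor algorithm for (a) or (b) on general graphs that runs in truly subquadratic time.

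We obtain such algorithms for undirected graphs with polynomially bounded nonnegative integer data. They are randomized and never exceed the budget or the modification bounds. In the following summary, $k\ge1$ and $\varepsilon>0$ are fixed.

| Task | Candidates | Model | Factor | Time |
|---|---|---|---|---|
| best site | any $n$ vertices | integer | $2k-1$ | $m^{1+o(1)}n^{1/k}$ |
| best site | any $n$ vertices | continuous | $2k-1+\varepsilon$ | $m^{1+o(1)}n^{1/k}$ |
| all sites | any $n$ vertices | both | $O(k^22^k)$ | $m^{1+o(1)}n^{1/k}$ |
| best site | all non-customers | continuous | $k+\varepsilon$ | $m^{1+1/k+o(1)}$ |
| best site | all non-customers | integer, uniform costs | $2+\varepsilon$ | $m^{5/3+o(1)}$ |

Under the randomized Strong Exponential Time Hypothesis (SETH), we also show that neither model can be solved exactly in truly subquadratic time, and that the constant 2 in the last row is optimal for such algorithms.

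The main tool is an extension of the isolating cut lemma from cuts to distance labelings. It separates many sites at once, keeping half of the distance that each could attain and increasing no cost.

Section 2 reformulates the models in terms of labelings. Section 3 treats arbitrary candidate sets. Section 4 gives the sharper factors and the lower bound, and Sect. 5 lists what remains open.

## 2 Problem statement and preliminaries

Let $G=(V,E)$ be a connected undirected graph with $m$ edges, a nonempty customer set $S_c\subset V$ and a set $S_f\subseteq V\setminus S_c$ of $n$ candidate sites. We merge the customers into one vertex $t$. Each edge has a length $\ell_e\ge0$, a bound $\bar p_e\ge0$ and a cost $c_e\ge1$, and the budget is $\mathcal B\ge1$. **All these numbers are assumed to be integers bounded by a fixed polynomial in $m$.** The costs are *uniform* if $c_e=1$ for all $e$.

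Shortening an edge never helps. A modification is therefore a vector $p$, and it is *feasible* if
$$0\le p_e\le\bar p_e\quad(e\in E),\qquad \sum_{e\in E}c_ep_e\le\mathcal B .$$
Let $\rho(v)$ be the maximum of the distance $d_{\ell+p}(v,t)$ over feasible real $p$, and let $r(v)$ be the maximum over feasible integer $p$. These are the values of $v$ in the *continuous* and the *integer* model. Put $r^*=\max_{v\in S_f}r(v)$.

An $\alpha$-approximation for the best site problem is a site with a feasible modification that attains at least $1/\alpha$ times the largest value. For the all sites problem, every site must receive a feasible modification that attains at least $1/\alpha$ times its own value. Modifications are stored by their nonzero entries, and sites may share one.

Running times are expected times. "With high probability" means with probability at least $1-m^{-C}$ for any prescribed constant $C$. We take $1/\varepsilon$ to be a sufficiently large fixed integer.

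A *labeling* is a map $\pi:V\to\mathbb Z_{\ge0}$, and a *potential* is a labeling with $\pi(t)=0$. The *support* of $\pi$ is the set where it is positive. For $X\subseteq V$, let $\operatorname{vol}(X)$ be the sum of the degrees in $X$. With $z^+=\max\{z,0\}$, define
$$g(\pi)=\sum_{e=xy\in E}g_e(\pi(x)-\pi(y)),$$
$$g_e(z)=c_e(|z|-\ell_e)^++(2\mathcal B+1)(|z|-\ell_e-\bar p_e)^+ .$$
A potential is *affordable* if $g(\pi)\le\mathcal B$. Every potential defines an integer modification
$$p_{xy}=(|\pi(x)-\pi(y)|-\ell_{xy})^+, \tag{1}$$
under which $d_{\ell+p}(v,t)\ge\pi(v)$ for all $v$. If $g(\pi)\le2\mathcal B$, this modification respects the bounds and costs exactly $g(\pi)$.

**Lemma 1** *For every vertex $v$,*
$$r(v)=\lfloor\rho(v)\rfloor=\max\{\pi(v):\pi\text{ is an affordable potential}\}.$$

*Proof* By (1), the maximum is at most $r(v)$, and clearly $r(v)\le\lfloor\rho(v)\rfloor$.

Conversely, take an optimal real modification for $v$ and let $D(x)$ be the resulting distance from $x$ to $t$. The formula for $g$ gives $g(D)\le\mathcal B$. For $\vartheta$ uniform in $[0,1)$, consider the potential $\lfloor D+\vartheta\rfloor$. Across each edge, its difference is the floor or the ceiling of the difference of $D$, and has that difference as its mean. Since $g_e$ is linear between consecutive integers, the expected cost is $g(D)$. Some $\vartheta$ thus gives an affordable potential whose value at $v$ is at least $\lfloor\rho(v)\rfloor$. □

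This also reduces the continuous model to the integer one. Let $\Gamma=\sum_ec_e$. If $\rho(v)>0$, every path from $v$ to $t$ has an edge with $\ell_e+\bar p_e\ge1$, so the feasible modification $p_e=\min\{\bar p_e,1/\Gamma\}$ shows that $\rho(v)\ge1/\Gamma$. Multiply all lengths, all bounds and the budget by $L=\Gamma/\varepsilon$. In this *scaled instance*, the integer value of $v$ is
$$\lfloor L\rho(v)\rfloor\ge(1-\varepsilon)L\rho(v). \tag{2}$$

We write $\wedge$ and $\vee$ for the pointwise minimum and maximum.

**Lemma 2** *Any labelings $\pi,\pi'$ satisfy*
$$g(\pi\wedge\pi')+g(\pi\vee\pi')\le g(\pi)+g(\pi'). \tag{3}$$
*For every integer $a\ge0$, the labelings $(\pi-a)^+$ and $\min\{\pi,a\}$ cost at most $g(\pi)$. If $\pi\le a$, then $g(a-\pi)=g(\pi)$.*

*Proof* Across an edge, the differences of $\pi\wedge\pi'$ and $\pi\vee\pi'$ lie between those of $\pi$ and $\pi'$ and have the same sum. Convexity of $g_e$ gives (3). The other claims hold because $g_e(z)$ is a nondecreasing function of $|z|$. □

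All our algorithms use the following *flow computation*. Given $X\subseteq V$, minimize $g$ plus a linear function over the labelings that vanish outside $X$ and obey given lower and upper bounds on $X$. This is the dual of a minimum cost flow problem with $O(\operatorname{vol}(X))$ arcs (see Ahuja et al. 2003).

A minimum cost flow on $M$ arcs with integer data of absolute value at most $W$ can be found in time $M^{1+o(1)}\log^{O(1)}W$ (van den Brand et al. 2023). Shortest path distances in its residual graph give an integral optimal dual solution, and they can be found within the same bound (Bernstein et al. 2022). Our linear terms will have polynomially bounded numerators and a polynomially bounded common denominator. A flow computation therefore takes time $(1+\operatorname{vol}(X))\,m^{o(1)}$.

Finally, we often design a test for an integer target $h\ge1$ that succeeds with high probability whenever $h\le h^*$, where $h^*\le r^*$. Bisection between $0$ and $1+\sum_e(\ell_e+\bar p_e)$ keeps a successful lower end and an unsuccessful upper end, with the initial ends counted as such. With high probability the upper end always exceeds $h^*$. After $O(\log m)$ tests we thus have a successful target of at least $h^*$, even if the test is not monotone.

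## 3 Algorithms for an arbitrary set of candidate sites

We first show how to treat a whole set $T$ of sites in almost linear time. The use of binary codes comes from the isolating cut lemma of Li and Panigrahi (2020) and Abboud et al. (2021), which corresponds to the case $h=1$.

**Procedure ISO$(T,h)$** (finds potentials of height $h$ with disjoint supports)

1. Give the vertices of $T\cup\{t\}$ distinct binary codes of length $b=\lceil\log_2(|T|+1)\rceil$.
2. For $j=1,\dots,b$, find a cheapest labeling $\psi_j\le2h-1$ subject to the following conditions on $T\cup\{t\}$: its value is $2h-1$ where bit $j$ is 1, and $0$ where bit $j$ is 0.
3. Give each $x\in V$ the string whose $j$th bit is 1 exactly when $\psi_j(x)\ge h$. For $w\in T$, let $\Omega_w$ be the set of vertices whose string is the code of $w$.
4. For each $w\in T$, return a cheapest labeling $\varphi_w\le h$ that equals $h$ at $w$ and vanishes outside $\Omega_w$.

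The sets $\Omega_w$ are disjoint, and $\Omega_w$ contains $w$ but not $t$. In particular, each $\varphi_w$ is a potential. The volumes in Step 4 sum to at most $2m$, so the procedure takes time $m^{1+o(1)}$.

**Lemma 3** *Let $w\in T$, and let $\pi$ be a potential with $\pi(w)\ge2h-1$ that vanishes on $T\setminus\{w\}$. Then $g(\varphi_w)\le g(\pi)$. Moreover, there is a potential $\chi\le\pi\wedge\varphi_w$ with $\chi(w)=h$ and $g(\chi)\le g(\pi)$.*

*Proof* Put $\psi'_j=\psi_j$ if bit $j$ of $w$ is 1, and $\psi'_j=2h-1-\psi_j$ otherwise. By Lemma 2, $\psi'_j$ is cheapest among the labelings bounded by $2h-1$ that agree with it on $T\cup\{t\}$. We have $\psi'_j(w)=2h-1$ and
$$\Omega_w=\{x:\psi'_j(x)\ge h\text{ for all }j\}.$$

Define $\pi_0=\min\{\pi,2h-1\}$ and $\pi_j=\pi_{j-1}\wedge\psi'_j$. The labeling $\pi_{j-1}\vee\psi'_j$ is bounded by $2h-1$ and agrees with $\psi'_j$ on $T\cup\{t\}$, so it costs at least $g(\psi'_j)$. By (3), $g(\pi_j)\le g(\pi_{j-1})$.

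It follows that $\pi'=(\pi_b-h+1)^+$ costs at most $g(\pi)$. This labeling is bounded by $h$, equals $h$ at $w$ and vanishes outside $\Omega_w$. It is therefore admissible in Step 4, which proves $g(\varphi_w)\le g(\pi)$.

The labeling $\pi'\vee\varphi_w$ is admissible as well, so it costs at least $g(\varphi_w)$. By (3), $\chi=\pi'\wedge\varphi_w$ has the required properties. □

*Example* The loss of half the height cannot be avoided. Take a star with leaf set $T\cup\{t\}$ whose edges have length $h$ and bound 0. Each $w\in T$ has a potential of cost zero that equals $2h$ at $w$ and vanishes on the other leaves. However, every affordable potential that exceeds $h$ at a leaf has the center in its support.

### 3.1 The best site model

Consider the level sets of an optimal potential. If many candidates lie at height $h$ or more, a random candidate is good. Otherwise there are two levels between which the number of candidates grows slowly, and a random sample isolates a candidate above the upper one. This comparison of $k$ levels is familiar from distance oracles (Thorup and Zwick 2005).

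**Algorithm 1** (tests a target $h$ for the best site problem)

*Step 1* Put $R=n^{1/k}$. Repeat Steps 2 and 3 independently $\Theta(R\log m)$ times.

*Step 2* Choose $w\in S_f$ uniformly at random, and find a cheapest potential bounded by $h$ that equals $h$ at $w$.

*Step 3* For $a=1,\dots,\lceil\log_2n\rceil+1$, form $T$ by taking each candidate independently with probability $2^{-a}$, and run ISO$(T,h)$.

*Step 4* If any of the potentials found is affordable, report success, together with its site and the modification (1).

A success always gives a feasible solution of value at least $h$.

**Lemma 4** *If $h\le\lceil r^*/(2k-1)\rceil$, Algorithm 1 succeeds with high probability.*

*Proof* The assumption means that $r^*\ge h+2(h-1)(k-1)$. Let $\pi$ be an affordable potential that attains $r^*$ at a candidate, and put
$$A_i=\{v\in S_f:\pi(v)\ge h+2(h-1)i\},\qquad i=0,\dots,k-1.$$
These sets are nested and nonempty. If $|A_0|\ge n/R$, each execution of Step 2 succeeds with probability at least $1/R$.

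Otherwise $|A_0|<R^{k-1}$, so $|A_{i-1}|\le R|A_i|$ for some $i\ge1$. Let
$$\hat\pi=\bigl(\pi-(h-1)(2i-1)\bigr)^+ .$$
This potential is affordable, vanishes on $S_f\setminus A_{i-1}$, and is at least $2h-1$ on $A_i$.

One of the probabilities $q$ in Step 3 satisfies $1/4<q|A_{i-1}|\le1/2$. For this $q$, the probability that $T\cap A_{i-1}$ consists of a single vertex $w$, and that $w\in A_i$, is
$$|A_i|\,q\,(1-q)^{|A_{i-1}|-1}\ge\frac{|A_i|\,q}{2}\ge\frac1{8R}.$$
In that event, Lemma 3 applied to $\hat\pi$ shows that $\varphi_w$ is affordable. In both cases, $\Theta(R\log m)$ repetitions suffice. □

One test takes time $m^{1+o(1)}R$. Bisection settles the integer model, and (2) transfers the result to the continuous model after adjusting $\varepsilon$. This proves the following.

**Theorem 1** *Let $k\ge1$ and $\varepsilon>0$ be fixed. On undirected graphs with polynomially bounded integer data, the best site problem can be approximated with high probability in time $m^{1+o(1)}n^{1/k}$, within $2k-1$ in the integer model and within $2k-1+\varepsilon$ in the continuous model.*

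### 3.2 The all sites model

A potential found for one site also serves every other site at which it is large. We repeatedly sample sites and remove all those that have been served, as in the cut threshold algorithm of Li and Panigrahi (2021). With lengths there are two new difficulties. A potential may be large on only a tiny part of its support, and the sites that it serves may have much smaller values than the sampled site. We overcome the first by using several heights, and the second by following several level sets of $r$ in the analysis.

For a target $h\ge1$, put
$$K=k+1,\qquad J=kK,\qquad R=n^{1/K},\qquad \alpha=2J(2^K-1),$$
and let $h_i=(2^i-1)(h-1)+1$ for $i=1,\dots,K$. Then
$$h_1=h,\qquad h_i-h+1=2h_{i-1}-1\quad(i\ge2). \tag{4}$$

**Algorithm 2** (serves all sites whose value is large compared with $h$)

*Step 1* Put $U=S_f$. Perform $\Theta(k^3n^{1/k}\log m)$ rounds, each consisting of Steps 2–4.

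*Step 2* Choose $i\in\{1,\dots,K\}$ uniformly. Form $T$ by taking each vertex of $U$ independently with probability $1/(2R^i)$.

*Step 3* Run ISO$(T,h_i)$.

*Step 4* For every affordable $\varphi_w$ and every $v\in U$ with $\varphi_w(v)\ge h$, assign the modification of $\varphi_w$ to $v$ and delete $v$ from $U$.

**Lemma 5** *With high probability, Algorithm 2 deletes every site $v$ with $r(v)>\alpha(h-1)$.*

*Proof* Let $\Delta=2h_K-2$, so that $J\Delta=\alpha(h-1)$. At the start of a round, define
$$Z_j=\{v\in U:r(v)>j\Delta\}\quad(j=0,\dots,J),\qquad \Phi=\prod_{j=0}^J|Z_j| .$$
The sets are nested, so we must show that $\Phi$ becomes zero. Condition on the current set $U$ and suppose that $\Phi>0$. Since $|Z_0|\le n$ and $|Z_J|\ge1$, we can fix $j<J$ with
$$|Z_j|\le n^{1/J}|Z_{j+1}|. \tag{5}$$

Call a potential *confined* if it is affordable and every vertex of $U$ in its support belongs to $Z_j$. Its *size* is the number of vertices of $U$ in its support. The *rank* of $w\in Z_{j+1}$ is the least $i\in\{1,\dots,K\}$ for which there is a confined potential $\pi_w$ of size at most $R^i$ with $\pi_w(w)\ge2h_i-1$.

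The rank exists. Indeed, take an affordable $\pi$ with $\pi(w)=r(w)$. By Lemma 1, $r(v)\ge\pi(v)$ for all $v$, so $(\pi-j\Delta)^+$ is confined. Its size is at most $n=R^K$, and its value at $w$ is at least $\Delta+1=2h_K-1$.

Fix $w\in Z_{j+1}$, its rank $i$ and a corresponding $\pi_w$. Let $\mathcal E_w$ be the event that Step 2 chooses $i$ and that $w$ is the only vertex of $T$ in the support of $\pi_w$. Then
$$\Pr(\mathcal E_w)\ge\frac1K\cdot\frac1{2R^i}\cdot\frac12 .$$
Suppose that $\mathcal E_w$ occurs. By Lemma 3, $\varphi_w$ is affordable. We claim that $\varphi_w\ge h$ on at least $R^{i-1}$ vertices of $Z_j$.

For $i=1$, the vertex $w$ suffices. For $i\ge2$, take the affordable potential $\chi\le\pi_w\wedge\varphi_w$ with $\chi(w)=h_i$ from Lemma 3. The potential $(\chi-h+1)^+$ is confined, and by (4) it has value $2h_{i-1}-1$ at $w$. Since the rank is minimal, its size exceeds $R^{i-1}$. On its support we have $\varphi_w\ge\chi\ge h$, which proves the claim.

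The supports of the potentials $\varphi_w$ are disjoint, so their contributions add up. By (5) and $1/K+1/J=1/k$, the expected number of vertices deleted from $Z_j$ is at least
$$\frac{|Z_{j+1}|}{4KR}\ge\frac{|Z_j|}{4Kn^{1/k}} .$$
No other factor of $\Phi$ increases. Each round therefore multiplies the expectation of $\Phi$ by at most $1-1/(4Kn^{1/k})$. Initially $\Phi\le n^{J+1}$, and $\Phi$ is an integer, so Markov's inequality completes the proof. □

Run Algorithm 2 for $h=1,2,4,\dots$ up to $\sum_e(\ell_e+\bar p_e)$. Each site keeps the modification from the largest target that served it, or the zero modification if there is none.

If $r(v)\ge1$, let $h$ be the largest power of two with $\alpha(h-1)<r(v)$. With high probability $v$ is served at target $h$, and
$$\rho(v)<r(v)+1\le\alpha(2h-1)+1\le2\alpha h .$$
For the continuous model we use the scaled instance, in which every positive value is at least 1. Since $2\alpha<k(k+1)2^{k+3}$, we arrive at the next result.

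**Theorem 2** *Let $k\ge1$ be fixed. On undirected graphs with polynomially bounded integer data, the continuous and the integer all sites problem can be approximated within $k(k+1)2^{k+3}$, with high probability, in time $m^{1+o(1)}n^{1/k}$.*

## 4 Sharper bounds when every vertex is a candidate

From now on $S_f=V\setminus\{t\}$. We can then sample vertices by degree and search for potentials whose supports have small volume. These supports may overlap, which avoids the halving in Lemma 3. The search combines a volume penalty with a recursive splitting of the sample. It adapts to potentials a technique for directed minimum cuts due to Quanrud (2025); see also Mosenzon (2025).

For positive integers $h,s,b$ and a number $0<\eta\le1$, put $\mu=\eta b/(sh)$ and $\Lambda=2b/(\varepsilon h)$. For $X\subseteq S_f$ and potentials $\pi\le h$, define
$$F_X(\pi)=g(\pi)+\mu\sum_{x\in V}\deg(x)\pi(x)-\Lambda\sum_{w\in X}\pi(w).$$

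**Procedure LOC$(X,\Omega)$** (finds a local potential for each vertex of $X$)

1. Find a minimizer $\pi_X$ of $F_X$ among the potentials bounded by $h$ with support in $\Omega$.
2. If $X=\{w\}$, return $\varphi_w=\pi_X$. Otherwise split $X$ into two nearly equal parts and call LOC on each, with the support of $\pi_X$ in place of $\Omega$.

**Lemma 6** *LOC$(T,S_f)$ takes time $(m+|T|s/(\varepsilon\eta))\,m^{o(1)}$. Suppose that $w\in T$ has a potential $\pi\le h$ with $\pi(w)=h$, cost at most $b$ and support of volume at most $s$. Then*
$$\varphi_w(w)\ge(1-\varepsilon)h,\qquad g(\varphi_w)\le(1+\eta)b. \tag{6}$$

*Proof* Let $S$ be the support of $\pi_X$. Replacing $\pi_X$ by $(\pi_X-1)^+$ changes $F_X$ by at most $\Lambda|X|-\mu\operatorname{vol}(S)$. By optimality,
$$\operatorname{vol}(S)\le\frac{\Lambda|X|}{\mu}=\frac{2s|X|}{\varepsilon\eta}.$$
Summing over the $O(\log m)$ levels of the recursion gives the time bound.

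We next show that in each call with $w\in X$, some minimizer $\sigma$ of $F_{\{w\}}$ over all potentials bounded by $h$ has support in $\Omega$. This is clear for the first call. Given such a $\sigma$, inequality (3) and $\sigma\vee\pi_X\ge\pi_X$ yield
$$F_{\{w\}}(\sigma\wedge\pi_X)+F_X(\sigma\vee\pi_X)\le F_{\{w\}}(\sigma)+F_X(\pi_X).$$
The potential $\sigma\vee\pi_X$ is admissible in Step 1. Hence $\sigma\wedge\pi_X$ also minimizes $F_{\{w\}}$, and its support lies in $S$. The property therefore passes to the next call.

It follows that $F_{\{w\}}(\varphi_w)\le F_{\{w\}}(\pi)$, and so
$$g(\varphi_w)+\Lambda\,(h-\varphi_w(w))\le b+\mu sh=(1+\eta)b .$$
Both terms on the left are nonnegative and $(1+\eta)b/\Lambda\le\varepsilon h$. This gives (6). □

We will use $b\le\mathcal B$ and $\eta\le\varepsilon$. If (6) holds, the modification of $\varphi_w$ respects the bounds, and dividing it by $1+\varepsilon$ makes it feasible. Thus
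$$\rho(w)\ge\frac{1-\varepsilon}{1+\varepsilon}\,h\ge(1-2\varepsilon)h. \tag{7}$$

To *draw* a vertex means to choose a random end of a random edge. Draws of $t$ are discarded. To *evaluate* $w$ means to decide, by one flow computation, whether $r(w)\ge h$.

### 4.1 The continuous model with arbitrary costs

We work in the scaled instance.

**Algorithm 3** (tests a target $h$ in the continuous model)

*Step 1* Put $R=(2m)^{1/k}$. Draw and evaluate $\Theta(R\log m)$ vertices.

*Step 2* For each power of two $s\le4m$, form $T$ from $\Theta((mR/s)\log m)$ draws. Run LOC$(T,S_f)$ with $b=\mathcal B$ and $\eta=\varepsilon$.

*Step 3* Report success with $w$ if an evaluation showed $r(w)\ge h$ or if $\varphi_w$ satisfies (6).

By (7), a success gives a feasible solution of value at least $(1-2\varepsilon)h$.

**Lemma 7** *If $h\le\lceil r^*/k\rceil$, Algorithm 3 succeeds with high probability.*

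*Proof* Let $\pi$ be an affordable potential with maximum $r^*\ge k(h-1)+1$. The nested sets
$$A_i=\{x\in V:\pi(x)\ge h+(h-1)i\},\qquad i=0,\dots,k-1,$$
are nonempty. If $\operatorname{vol}(A_0)\ge2m/R$, Step 1 draws a vertex of $A_0$ with high probability.

Otherwise $\operatorname{vol}(A_0)<R^{k-1}$, so $\operatorname{vol}(A_{i-1})\le R\operatorname{vol}(A_i)$ for some $i\ge1$. The affordable potential
$$\hat\pi=\min\{h,(\pi-(h-1)i)^+\} \tag{8}$$
has support $A_{i-1}$ and equals $h$ on $A_i$. Take $s$ with $s/2<\operatorname{vol}(A_{i-1})\le s$. Each draw lies in $A_i$ with probability at least $s/(4mR)$. With high probability $T$ therefore meets $A_i$, and Lemma 6 applies to $\hat\pi$. □

Step 1 and each call in Step 2 take time $m^{1+o(1)}R$. Bisection, (2) and an adjustment of $\varepsilon$ now give the following.

**Theorem 3** *Let $k\ge1$ and $\varepsilon>0$ be fixed. On undirected graphs with polynomially bounded integer data in which every non-customer vertex is a candidate, the continuous best site problem can be approximated within $k+\varepsilon$, with high probability, in time $m^{1+1/k+o(1)}$.*

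### 4.2 The integer model with uniform costs

For small targets, the loss in (7) can cost a whole unit after rounding. With uniform costs, we can make the volume penalty small enough to prevent this. We return to the unscaled instance.

**Algorithm 4** (tests a target $h$ in the uniform-cost integer model)

*Step 1* Put $s=\lceil m^{1/3}\rceil$. Draw and evaluate $\Theta((m/s)\log m)$ vertices.

*Step 2* Run LOC$(S_f,S_f)$ with $b=\min\{\mathcal B,sh\}$ and $\eta=\varepsilon/s$.

*Step 3* Report success with $w$ if an evaluation showed $r(w)\ge h$ or if $\varphi_w$ satisfies (6).

**Lemma 8** *Every reported vertex satisfies $r(w)\ge(1-3\varepsilon)h$. If $h\le\lceil r^*/2\rceil$, Algorithm 4 succeeds with high probability.*

*Proof* Suppose that $\varphi_w$ satisfies (6). If $\varepsilon h\ge1$, Lemma 1 and (7) give
$$r(w)\ge(1-2\varepsilon)h-1\ge(1-3\varepsilon)h.$$
If $\varepsilon h<1$, then $\eta b\le\varepsilon h<1$. By integrality, (6) implies $\varphi_w(w)=h$ and $g(\varphi_w)\le b\le\mathcal B$. Hence $r(w)\ge h$.

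For the second claim, use the sets $A_0,A_1$ from the proof of Lemma 7 with $k=2$. If $\operatorname{vol}(A_0)\ge s$, Step 1 succeeds with high probability. Otherwise the affordable potential (8) with $i=1$ has support of volume less than $s$. It lengthens at most $s$ edges by at most $h$ each, so it costs at most $b$. Lemma 6 then applies to every $w\in A_1$. □

Step 1 takes time $m^{2+o(1)}/s$ and Step 2 takes time $m^{1+o(1)}s^2$. After the bisection, an optimal integer modification for the reported site is found with $O(\log m)$ further flow computations. Adjusting $\varepsilon$ proves the following.

**Theorem 4** *Let $\varepsilon>0$ be fixed. On undirected graphs with polynomially bounded integer data and uniform costs in which every non-customer vertex is a candidate, the integer best site problem can be approximated within $2+\varepsilon$, with high probability, in time $m^{5/3+o(1)}$.*

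It remains to show that the constant 2 is optimal. Related lower bounds for maximum flows in directed graphs were proved by Krauthgamer and Trabelsi (2018).

In the *containment problem*, we are given two families $\mathcal X,\mathcal Y$ of $N$ subsets of a $d$-element set. The question is whether $Y\subseteq X$ for some $X\in\mathcal X$ and $Y\in\mathcal Y$. This is the orthogonal vectors problem with one family complemented. Under randomized SETH, it has no bounded-error algorithm with running time $N^{2-\gamma}d^{O(1)}$ for any $\gamma>0$ (Williams 2005).

Add two new elements to all sets. Then pad the sets of $\mathcal X$ to a common size $a$, using at most $d$ further elements that occur in no set of $\mathcal Y$. Discard unused elements. None of this changes the answer.

Build a graph with a vertex for every set and every element. Let $\nu_i$ be the number of sets of $\mathcal Y$ that contain the element $i$. All costs are 1, and the edges are as follows.

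- Join each $X\in\mathcal X$ to its elements by edges of length 1 and bound 0.
- Join each $Y\in\mathcal Y$ to its elements and to $|Y|-1$ new customers, by edges of length 0 and bound 1.
- Join each element $i$ to $N+1-\nu_i$ new customers, by edges of length 0 and bound 1.

The graph has $O(Nd)$ edges. Put $\mathcal B=a(N+1)-1$.

**Lemma 9** *In this instance, $r^*=2$ if some $Y\in\mathcal Y$ is contained in some $X\in\mathcal X$, and $r^*=1$ otherwise.*

*Proof* Each element and each $Y$ is joined to a customer by an edge of length 0 and bound 1, so its value is at most 1. Each $X$ has value 1 or 2. It reaches distance 2 exactly when the lengthened edges separate its elements from all customers in the subgraph of edges of original length zero.

Consider a cut of that subgraph, and let $I\supseteq X$ be the set of elements on the side without customers. Placing each vertex $Y$ on its cheaper side, the number of cut edges is
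$$\sum_{i\in I}(N+1-\nu_i)+\sum_{Y\in\mathcal Y}\min\{|Y\cap I|,\ |Y\setminus I|+|Y|-1\}.$$
The minimum equals $|Y\cap I|-1$ if $Y\subseteq I$, and $|Y\cap I|$ otherwise. Since $\sum_Y|Y\cap I|=\sum_{i\in I}\nu_i$, the whole expression equals
$$(N+1)|I|-|\{Y\in\mathcal Y:Y\subseteq I\}|.$$
The last term is at most $N$, so the best choice is $I=X$. The resulting cut fits the budget exactly when $X$ contains a set of $\mathcal Y$. □

An integer solution within a factor below 2 has value 2 exactly in the positive instances. By Lemma 1, the same is true of an optimal continuous solution. The value of a solution can be checked by one shortest path computation. We conclude:

**Theorem 5** *Assume randomized SETH, and let $\gamma>0$. No bounded-error algorithm with running time $O(m^{2-\gamma})$ approximates the integer best site problem within a factor below 2, or solves the continuous best site problem exactly. This holds even when the costs are uniform, all lengths and bounds belong to $\{0,1\}$, and every non-customer vertex is a candidate.*

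## 5 Concluding remarks

Under SETH, Theorems 4 and 5 identify 2 as the threshold for truly subquadratic approximation of the uniform-cost integer model when all non-customer vertices are candidates. For arbitrary costs and candidate sets, Theorems 1 and 5 place the threshold between 2 and 3. With the near-linear minimum cost flow algorithm of arXiv:2612.21496 (Theorem 2.1), the factors $m^{o(1)}$ in our upper bounds become polylogarithmic.

Integer lengths are essential to our treatment of the integer model, although they are not needed on trees. With all lengths equal to $1/(q+1)$ and all bounds equal to 1, reaching distance 1 from a single site means cutting every path with at most $q$ edges. This is the NP-hard length-bounded cut problem (Baier et al. 2010).

We have not shown that the factors for larger $k$ are optimal, and our lower bound for the continuous model concerns only exact solutions. It remains open whether an absolute constant factor is possible in almost linear time, and whether the factor in Theorem 2 can be made polynomial in $k$.
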